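# From Ratio to Runtime: A (3 + ln 4 + ε)-Approximation for ATSP with Any Fixed Asymmetry Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetry factor of a metric ATSP instance is the largest ratio between the two directions of a distance. The known adaptations of the Christofides and tree doubling algorithms have guarantees that grow linearly with this factor. We move the dependence into the runtime. For every fixed $\beta\ge1$ and $\varepsilon>0$, instances with asymmetry factor at most $\beta$ can be approximated within $3+\ln4+\varepsilon$ in deterministic polynomial time. Here $3+\ln 4<4.39$, while the best published ratio that is independent of $\beta$ is about $12.26$. The degree of the polynomial depends on $\beta$ and $\varepsilon$ and is very large. The guarantee also holds if we only assume that reversing some optimal tour increases its cost by at most a fixed factor. The algorithm builds a partial tour whose cost is compared with the true optimum, and completes it by rounding the Held–Karp relaxation.

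## 1 Introduction

The metric traveling salesman problem can be approximated within $3/2$ if distances are symmetric [5]. For its asymmetric version, ATSP, the best published ratio is about eight times as large [10]. Between the two lie the instances in which the way back may be longer than the way there, but only by a bounded factor. This paper shows that any fixed bound on that factor, however large, suffices for a ratio below $4.39$.

### 1.1 Motivation

Martínez Mori and Samaranayake [12] introduced the asymmetry factor in a study of road networks. Behrendt et al. [1] obtained the ratio $\frac34(1+\beta)$ for instances with factor at most $\beta$. They also proposed that a measure of asymmetry should govern the runtime of an algorithm and leave its guarantee untouched. They achieved this for two measures that count asymmetric edges. The magnitude of the remaining asymmetries still appears in their ratios, which are $\frac74+\frac34\beta$ and $2+\beta$.

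A linear dependence on $\beta$ quickly becomes expensive. Of the thirteen TSPLIB instances without zero-cost edges tabulated in [1], eleven have a factor above $5$, and the largest factor is $34$. From $\beta=16$ on, the bound $\frac34(1+\beta)$ is worse than what is known for arbitrary instances. We therefore ask whether a large but bounded asymmetry factor helps at all.

### 1.2 Related Work

Svensson, Tarnawski and Végh [14] gave the first constant ratio for ATSP, building on work of Svensson [13]. It was improved by Traub and Vygen [15] and by Vygen [17], and most recently by Hajiaghayi and Yun [10] to about $12.26$. All these guarantees are relative to the Held–Karp relaxation.

We use several ideas from this line of work: laminar dual solutions, backbones and a split of the LP solution into two flows [14], auxiliary vertices that force a cut to be crossed [13], and strongly connected laminar sets with paths that enter each set once [15]. Our Lemma 3.2 is a variant of the witness flow lemma, in the form given in [10, Lemma 3.3].

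Our greedy step is a relative greedy algorithm in the sense of Zelikovsky [19]. It buys cycles, like the algorithm of Kleinberg and Williamson (see [18]). Lemma 4.1 plays the role that the theorem of Borchers and Du [3] plays for Steiner trees.

Dynamic programming over distance levels with few crossings goes back to Blum et al. [2] and was used recursively by Traub, Vygen and Zenklusen [16]. The doubly logarithmic accounting in Lemma 5.1 is adapted from Li [11]. Section 6 uses the round-or-cut method [4].

### 1.3 Our Results

Throughout, let $\rho=3+\ln4\approx4.3863$.

**Theorem 1.1.** *For all fixed $\beta\ge1$ and $\varepsilon>0$, metric ATSP with asymmetry factor at most $\beta$ has a deterministic polynomial-time $(\rho+\varepsilon)$-approximation.*

For small $\varepsilon$ this improves on both [1] and [10] for every fixed $\beta\ge5$. It covers all metrics with distances in a fixed range $[1,\beta]$. It also covers unweighted digraphs in which every edge lies on a cycle of bounded length. The algorithm is not practical and is not fixed-parameter tractable in $\beta$. We do not prove the ratio $\rho$ for unrestricted ATSP or relative to the LP.

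The proof has four steps.

- Section 3 distributes the LP value over the vertices as prizes. Any closed walk can then be completed to a tour for twice the LP value plus four times the prize it misses.
- Section 4 finds cycles whose cost, plus four times the uncollected prize, is at most about $1+\ln4$ times the optimum. These cycles need not be connected to each other.
- Section 5 either connects almost all of them at negligible cost, or finds a part of the instance that can be solved separately.
- Section 6 ensures that separating such parts hardly increases the optimum.

The proofs not given in these sections are in Appendix A.

## 2 Preliminaries

An instance is a complete directed graph on a set $V$ with non-negative integer costs $c$ that satisfy the triangle inequality. We assume $c(u,v)\le\beta c(v,u)$ for all $u,v$, and without loss of generality that $\beta$ is an integer.

For $U\subseteq V$, let $c^*(U)$ be the cost of an optimal tour of $U$. By shortcutting, $c^*$ is monotone, and any connected Eulerian multigraph spanning $U$ yields a tour of no greater cost. We assume $c^*(V)>0$. A single vertex counts as a closed walk. For a path $Q$, let $\overline Q$ be the cycle obtained by joining its last vertex to its first.

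The function $d(u,v)=\max\{c(u,v),c(v,u)\}$ is symmetric, satisfies the triangle inequality, and obeys $c\le d\le\beta c$. Lengths, balls and diameters always refer to $d$. The *strands* of a walk in a set $S$ are its maximal subwalks inside $S$. An edge *enters* $S$ if its head is in $S$ and its tail is not. The set of such edges is $\delta^-(S)$.

The Held–Karp value $\mathrm{LP}(U)\le c^*(U)$ is the minimum cost of a circulation $x\ge0$ on $U$ with $x(\delta^-(S))\ge1$ for all $\emptyset\ne S\subsetneq U$. We use three known results.

**Fact 2.1** (laminar duals, see [14]). *One can compute in polynomial time an optimal $x$, a laminar family $\mathcal L_0$ of proper subsets of $U$ with weights $w_S>0$, and potentials $\pi$, with the following properties. We have $\sum_Sw_S=\mathrm{LP}(U)$, and $x(\delta^-(S))=1$ for all $S\in\mathcal L_0$. Every edge $(u,v)$ satisfies*
$$c(u,v)\ \ge\ \pi(v)-\pi(u)+\sum_{S\in\mathcal L_0:\,(u,v)\in\delta^-(S)}w_S,$$
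*with equality if $x(u,v)>0$.*

**Fact 2.2** ([8]). *Suppose that non-negative weights $y$ on an undirected graph give weight at least $1$ to every cut separating two terminals. Then a tree connecting the terminals, of length at most $2\sum_e y_e\,\mathrm{length}(e)$, can be found in polynomial time.*

**Fact 2.3** (ellipsoid method, [9, Chapter 6]). *Suppose that a procedure answers every rational point in dimension $N$ with a violated linear inequality of encoding length at most $\varphi$. Then, with polynomially many steps and calls in $N$ and $\varphi$, one obtains answers that together form an infeasible system.*

## 3 Backbone Completion Algorithm

Fix $U\subseteq V$ with $|U|\ge2$. We want to extend a given closed walk $B$ in $U$, the *backbone*, to a tour of $U$. This section does not use the asymmetry factor.

### 3.1 Prizes

Take $x$, $\mathcal L_0$ and $w$ from Fact 2.1, and let $H$ be the support graph of $x$. Let $S\in\mathcal L_0$. Every source strong component of $H[S]$ receives at least one unit of $x$ from outside $S$. So there is exactly one, called $S^\circ$, and the same edges of $H$ enter $S$ and $S^\circ$. For a singleton put $S^\circ=S$.

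We choose a vertex $\ell(S)\in S^\circ$ for each set, working upwards in $\mathcal L_0$ extended by the singletons. A singleton gets its own vertex. For any other set $S$, take a child $T$ that meets $S^\circ$ and put $\ell(S)=\ell(T)$. Every vertex of $T$ is reachable from $T^\circ$ inside $T$, so $T^\circ\subseteq S^\circ$ and the choice is valid.

The *prize* of a vertex and the *gain* of a non-empty vertex set are
$$p(v)=\sum_{S\in\mathcal L_0:\ \ell(S)=v}w_S,\qquad g(X)=p(X)-\max_{v\in X}p(v).$$
The gain of a path or cycle is that of its vertex set. Note that $p(U)=\mathrm{LP}(U)$.

**Lemma 3.1.** *Every non-empty $X\subseteq U$ satisfies $g(X)\le c^*(X)$.*

Now move each weight $w_S$ to $S^\circ$, adding weights if sets coincide. Let $\mathcal L$ consist of the sets $S^\circ$, all singletons, and $U$; sets that received nothing have weight zero. This family is laminar: for $T\subseteq S$, the set $T^\circ$ lies in a single strong component of $H[S]$. Each member of $\mathcal L$ is strongly connected in $H$.

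For an edge $e$ of $H$, let $\hat c(e)$ be the total weight of the sets of $\mathcal L$ that it enters. By Fact 2.1, $c$ and $\hat c$ agree on circulations in $H$.

### 3.2 Regions and Leaders

We pair every non-singleton $L\in\mathcal L$ with a walk $X$ that meets it, starting with $(U,B)$. Given $(L,X)$, let $A$ be the union of the children of $L$ that meet $X$, and let $W=L\setminus A$. The children in $A$ are paired with $X$.

The strong components of $H[W]$ are *regions* of $L$. Each is a union of children of $L$.

For a region $Z$ and $u,v\in Z$, we fix a $u$–$v$ path in $H[Z]$ that enters each set of $\mathcal L$ at most once. To find one, start with any path and go through the sets contained in $Z$ from large to small. Each time, replace the part between the first and last vertex in the set by a path inside the set.

The $\hat c$-cost of such a path is at most the weight of the sets $S\subseteq Z$ that it meets. Let $D_Z$ be the maximum of this weight over all $u,v$. A path $P_Z$ that attains it is the *leader* of $Z$. Thus $P_Z$ costs at most $D_Z$, and one can travel between any two vertices of $Z$ for at most $D_Z$.

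The *core* of $Z$ is the union of the children of $L$ that meet $P_Z$. These children are paired with $P_Z$. The strong components of the rest of $Z$ are again regions of $L$ and are treated in the same way. So the regions of $L$ form a forest, and their cores partition $W$.

The *forward order* is a preorder traversal of this forest that lists siblings, including the roots, in topological order. The *backward order* is the preorder traversal that lists them in the reverse order. The following is immediate.

> (∗) An edge of $H$ from $L\setminus Z$ into a region $Z$ starts in $A$ or in the core of a region that precedes $Z$ in the forward order. An edge from $Z$ to $L\setminus Z$ ends in $A$ or in the core of a region that precedes $Z$ in the backward order.

### 3.3 Rerouting

We modify the circulation $2x$ so that it can be rounded without losing connectivity. The modified circulation lives on *links*. A link is an edge between two nodes, together with a walk in $H$ between their locations. Its cost is the $\hat c$-cost of this walk. Initially the nodes are the vertices and the links are the edges of $H$. We may split the value of a link among parallel copies.

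For every region $Z$ we add a node $a_Z$, its *gate*, located at the last vertex of $P_Z$. One unit of flow will pass through each gate. Each $L$ is treated separately, using only the links that stem from edges between two different children of $L$.

**Lemma 3.2.** *There is a vector $0\le f\le2x$ on the edges incident with $W$ that satisfies flow conservation at every vertex of $W$, vanishes on edges from $U\setminus L$ to $W$, and equals $2x$ on edges from $W$ to $U\setminus L$.*

Call a region *weak* if it is inclusion-maximal among the regions of $L$ with $f(\delta^-(Z))<1$. The vector $2x-f$ has the properties of $f$ with all directions reversed, and no region is weak for both vectors. We may therefore assume
$$\sum_{Z\text{ weak}}D_Z\ \le\ \frac12\sum_{Z\text{ region of }L}D_Z. \tag{1}$$
Otherwise we use, for this $L$, the mirror image of the construction below, with $2x-f$ in place of $f$.

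On each edge we color the value $f$ red. At the start, the vertices of $A$ are called *settled*.

**First pass.** Go through the regions in forward order, omitting those properly contained in a weak region.

- If $Z$ is not weak, choose red links of total value $1$ from settled nodes into $Z$. Replace each such link $(u,v)$ by an uncolored link $(u,a_Z)$ and a red link $(a_Z,v)$. The first follows the old walk, travels to the start of $P_Z$, and traverses $P_Z$. The second travels back to $v$. Settle $a_Z$ and the core of $Z$. The cost rises by at most $3D_Z$.
- If $Z$ is weak, pair all red value leaving $Z$ with red value entering $Z$ from settled nodes. Replace each pair $(u,v),(v',u')$, where $v,v'\in Z$, by a red link $(u,u')$ and an uncolored link $(v',v)$. The first joins the two old walks by a path from $v$ to $v'$. The second is a path from $v'$ to $v$. The cost rises by at most $2D_Z$.

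**Second pass.** Go through the regions that are contained in or equal to a weak region, in backward order. For such a region $Z$, choose links of total value $1$ from $Z$ to settled nodes. Replace each such link $(v,u)$ by $(v,a_Z)$ and $(a_Z,u)$. The first travels to the start of $P_Z$ and traverses it. The second travels back to $v$ and follows the old walk. Settle $a_Z$ and the core of $Z$. The cost rises by at most $3D_Z$.

**Lemma 3.3.** *The links required in both passes exist.*

All replacements preserve flow conservation. After treating every $L$, we compute a cheapest integral circulation on the links with at least one unit through every gate, and add its walks to $B$. For each gate, either all incoming links or all outgoing links join it to nodes that were settled earlier. This forces connectivity and gives the following.

**Theorem 3.4.** *Given a closed walk $B$ in $U$, one can compute in polynomial time a tour of $U$ of cost at most*
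$$c(B)+2\,\mathrm{LP}(U)+4\,p\big(U\setminus V[B]\big).$$

For a one-vertex backbone the bound is at most $6\,\mathrm{LP}(U)$. Bounded asymmetry is used only to find a better backbone.

## 4 Greedy Cycle Algorithm

Keep $U$ and $p$ fixed. Rank the vertices by prize, breaking ties arbitrarily, and let $r$ be the top vertex of $U$. We look for cycles that collect prize about as efficiently as an optimal tour.

A path is *$K$-taut* if every subpath $P$ satisfies $d(P)\le2K\operatorname{diam}(P)$. A tour breaks into taut paths if we repeatedly cut out a minimal subpath that is long compared with its diameter. Closing such a subpath into a cycle costs little.

**Lemma 4.1.** *Let $K>2$ and $r\in R\subseteq U$. There are $K$-taut paths $Q_1,\dots,Q_k$ in $R$, with $Q_k$ starting at $r$, such that $\Delta=\sum_{i<k}\operatorname{diam}(Q_i)$ satisfies*
$$\sum_i g(Q_i)=g(R),\qquad \sum_i c(\overline{Q_i})\le c^*(R)+3\Delta,\qquad \Delta\le\frac{\beta\,c^*(R)}{K-2}.$$

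A taut path can have many vertices, but a dynamic program can handle almost all of it. Let $\mathcal F_h$ be the family of subsets of $U$ that are intersections of at most $h$ balls or complements of balls. A path is *$(h,q)$-decomposable* if there is a binary tree of sets from $\mathcal F_h$ with these properties:

- The root is $U$, and every non-leaf set is partitioned by its children.
- The path has at most $q$ strands in each set.
- Every strand in a leaf is a single vertex.

**Lemma 4.2.** *For all $K>2$ and $0<\gamma<1$ there are constants $h,q$ with the following property. Every $K$-taut path $Q$ can be shortcut to an $(h,q)$-decomposable path $Q'$ that retains the top vertex of $Q$ and satisfies $g(Q')\ge g(Q)-\gamma\,d(Q)$.*

We want each cycle either to contain $r$ or to have small diameter. For a constant $\lambda\ge1$, let the *price* of a cycle $C$ be $c(C)$ if it contains $r$, and $c(C)+\lambda\operatorname{diam}(C)$ otherwise.

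**Lemma 4.3.** *Fix $\lambda\ge1$ and $0<\eta<1$. There is a polynomial-time algorithm that takes a set $R$ with $r\in R\subseteq U$ and returns either nothing or a cycle $C$ in $R$ of positive gain. If $g(R)>\eta c^*(U)$, it returns a cycle with*
$$\frac{\operatorname{price}(C)}{g(C)}\le\frac{(1+\eta)\,c^*(U)}{g(R)-\eta\,c^*(U)}.$$

Given a constant $\Lambda\ge1$, the greedy algorithm sets $\lambda=4\Lambda$ and starts with $R=U$. While Lemma 4.3 returns a cycle $C$ of price at most $4g(C)$, it buys $C$ and deletes from $R$ all vertices of $C$ except the top one. This decreases $g(R)=p(R\setminus\{r\})$ by exactly $g(C)$.

**Theorem 4.4.** *Every bought cycle $C$ contains $r$ or satisfies $\operatorname{diam}(C)\le g(C)/\Lambda$. For the final set $R$,*
$$\sum_{C\text{ bought}}c(C)+4g(R)\le(1+\ln4+7\eta)\,c^*(U).$$

## 5 Connecting or Detaching

If the bought cycles were connected, Theorems 3.4 and 4.4 would give the ratio $\rho+7\eta$. In general they are not. They may, for instance, lie in dense clusters that are far apart. Such clusters should be solved separately.

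To recognize them, we use weights that stand in for the unknown optimal tour. Let $V'\subseteq V$. A *reference weighting* is a vector $y$ on the unordered pairs of $V'$ that is at least the multiplicity vector of some closed walk through all of $V'$. For $A\subseteq V'$, let $\partial(A)$ be the weight of the pairs with exactly one end in $A$, and let
$$m(A)=\sum_{e\subseteq A}y_e\,d(e).$$
Every non-empty proper subset has $\partial(A)\ge2$. Joining the strands of the closed walk in $A$ shows that
$$c^*(A)\le m(A)+(1+\partial(A))\operatorname{diam}(A). \tag{2}$$

Fix $0<\eta\le\frac12$. A set $A$ with $|A|\ge2$ is *detachable* if
$$(1+\partial(A))\operatorname{diam}(A)\le\eta\,m(A).$$

The next lemma starts from a set of small boundary in which subsets of very small diameter carry substantial weight. It cuts this set along distance levels until the diameter is small as well.

**Lemma 5.1.** *There is a constant $\Lambda=\Lambda(\eta)\ge1$ with the following property. Consider a family of sets $C\subseteq V'$ with weights $\omega_C>0$ and $\operatorname{diam}(C)\le\omega_C/\Lambda$, and write $\omega(A)=\sum_{C\subseteq A}\omega_C$. Given a set $A$ with $\partial(A)\le1/\eta$ and $\omega(A)>\eta\,m(A)$, one can find in polynomial time a set $A'\subseteq A$ with $\omega(A')>0$ and*
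$$(1+\partial(A'))\operatorname{diam}(A')\le\tfrac\eta2\,\omega(A').$$

We run the greedy algorithm with this $\Lambda$ and weight its cycles by their gains. Cycles that are not separated by small cuts of $y$ can be connected cheaply by Fact 2.2. If the others have little gain, we drop them. Otherwise Lemma 5.1 produces a detachable set.

**Theorem 5.2.** *Let $y$ be a reference weighting on $V'$, where $|V'|\ge2$, and let $U$ be detachable or equal to $V'$. In polynomial time one can find a detachable proper subset of $U$, or a tour of $U$ of cost at most*
$$(\rho+7\eta)\,c^*(U)+14\eta\,m(U).$$

## 6 Trading Asymmetry for Runtime

Given a reference weighting $y$ on $V$, the following algorithm builds a tour piece by piece.

**Algorithm 1.**

1. Set $V'=V$.
2. Set $U=V'$. While Theorem 5.2 returns a detachable proper subset of $U$, replace $U$ by it. Record the tour of $U$ that is finally returned.
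3. If $U=V'$, return the union of the recorded tours, shortcut to a tour of $V$.
4. Otherwise choose $u\in U$ and delete $U\setminus\{u\}$ from $V'$. In $y$, move all ends in $U$ to $u$ and delete loops. Go to step 2.

Step 4 preserves reference weightings and shrinks $V'$. Each recorded tour except the last shares a vertex with a later one, so their union is connected.

Let $U_1,\dots,U_k$ be the recorded sets. For a pair $e$ of original vertices, follow its ends through the moves of step 4. Let $\kappa(e)$ be the sum of $\operatorname{diam}(U_j)$ over those $j<k$ for which exactly one end lies in $U_j$ when $U_j$ is recorded. We extend $\kappa$ and $d$ linearly to weightings and tours.

**Lemma 6.1.** *The input weighting satisfies $\kappa(y)\le2\eta\,d(y)$. If $\tau$ is an optimal tour of $V$, the output costs at most*
$$(\rho+7\eta)\big(c^*(V)+2\kappa(\tau)\big)+28\eta\,d(y).$$

It remains to find a weighting for which $\kappa(\tau)$ is small. We do not know $\tau$, but $\kappa$ is linear. So a run with large $\kappa(\tau)$ gives a hyperplane that separates $\tau$ from the current weights.

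*Proof of Theorem 1.1.* Assume that $\varepsilon\le1$ is rational, and put $\eta=\varepsilon/(220\beta^2)$. Tree doubling for $d$ gives a tour $\tau_0$ with $c^*(V)\le d(\tau_0)\le2\beta c^*(V)$. For $T=\beta\,d(\tau_0)$ and an optimal tour $\tau$, we have
$$d(\tau)\le T\le2\beta^2c^*(V).$$

We apply Fact 2.3 to vectors $z$ on the pairs of $V$. If a queried point violates $z\ge0$ or $d(z)\le T$, we answer with that inequality. Otherwise we run Algorithm 1 with $y=z+\tau_0$ and store its tour. Since $d(y)\le2T$, Lemma 6.1 gives $\kappa(z)\le4\eta T$. So we can answer with the violated inequality $\kappa(\cdot)\ge5\eta T$. Its coefficients are sums of at most $|V|$ distances, and its encoding length is polynomial in the instance.

After polynomially many calls, the answers form an infeasible system. The multiplicity vector of $\tau$ is non-negative and satisfies $d(\tau)\le T$. Hence $\kappa(\tau)<5\eta T$ in some run. As $\rho+7\eta\le5$, the tour stored in that run costs at most
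$$(\rho+7\eta)\,c^*(V)+50\eta T+56\eta T\ \le\ (\rho+219\beta^2\eta)\,c^*(V).$$
We return the cheapest stored tour. ∎

The asymmetry only has to be bounded on average along an optimal tour. Take any metric instance and $0<\xi\le1$. The metric $c(u,v)+\xi c(v,u)$ dominates $c$ and has asymmetry factor at most $1/\xi$. If the reverse of an optimal tour costs at most $\sigma c^*(V)$, the new optimum is at most $(1+\xi\sigma)c^*(V)$. Choosing $\xi$ small gives the following.

**Corollary 6.2.** *For fixed $\sigma$ and $\varepsilon>0$, there is a polynomial-time $(\rho+\varepsilon)$-approximation for metric ATSP instances in which the reverse of some optimal tour costs at most $\sigma$ times the optimum.*

Theorem 1.1 can also replace the Christofides step in the vertex cover algorithm of [1]. Let $X$ be a minimum vertex cover of the pairs whose two directions differ by a factor greater than $\beta$, and let $z_\beta=|X|$. Solve $X\cup\{v\}$ exactly for one vertex $v\notin X$ by dynamic programming [6, 7]. Apply Theorem 1.1 to $V\setminus X$, and join the two tours at $v$. The ratio $\frac74+\frac34\beta$ is then replaced by a constant.

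**Corollary 6.3.** *For fixed $\beta$ and $\varepsilon>0$, metric ATSP can be approximated within $4+\ln4+\varepsilon$ in time $2^{z_\beta}|V|^{O(1)}$.*

## A Omitted Proofs

**Proof of Lemma 3.1.** Consider the sets $S\in\mathcal L_0$ with $\ell(S)\in X$. Their total weight is $p(X)$.

Those that do not contain $X$ are entered by an optimal tour of $X$. Summing the inequality of Fact 2.1 along this tour bounds their weight by $c^*(X)$.

Those that contain $X$ form a chain. By construction, $T\subseteq S$ and $\ell(S)\in T$ imply $\ell(S)=\ell(T)$. So all sets of this chain assign their weight to the same vertex of $X$, and their weight is at most $\max_{v\in X}p(v)$. ∎

**Proof of Lemma 3.2.** For $L=U$ take $f=0$. Otherwise let $O=U\setminus L$, so that $x(L\to O)=1$. For $W'\subseteq W$, the set $L\setminus W'$ contains $A\ne\emptyset$. At least one unit of $x$ leaves it, so
$$1\le1-x(W'\to O)+x(L\setminus W'\to W').$$

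Consider the edges from $L$ to $W$ and from $W$ to $O$, with capacities $2x$, sources $A$ and sinks $O$. The cut with sink side $O\cup W'$ has capacity
$$2x(L\setminus W'\to W')+2x(W\setminus W'\to O)\ \ge\ 2x(W\to O).$$
A maximum flow therefore saturates all edges from $W$ to $O$. Let $f$ be this flow, extended by zero. ∎

**Proof of Lemma 3.3.** *First pass.* We show by induction that, when $Z$ is reached, the red value of every edge $(u,v)$ entering $Z$ is carried by red links from settled nodes to $v$.

A replacement removes red value arriving at $v$ only when a weak region containing $v$ is processed. This has not happened, since $Z$ is not properly contained in a weak region. All other replacements preserve that value and give the new red links settled tails.

If $f(u,v)>0$, then $u\in L$. By (∗), $u$ is settled or lies in a weak region that has already been processed. In the second case $(u,v)$ leaves that region, and its red value was moved to links with settled tails. This proves the claim.

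Thus red value $f(\delta^-(Z))$ arrives from settled nodes. If $Z$ is not weak, this is at least $1$. If $Z$ is weak, no link with tail in $Z$ has been changed yet. By flow conservation, the red value leaving $Z$ is at most $f(\delta^-(Z))<1$, so it can be paired.

*Second pass.* Let $Z$ lie in the weak region $Z^*$. The vector $2x$ has value at least $2$ on the edges leaving $Z$. Disregard the red value on edges that leave $Z^*$. This is less than $1$ in total, and it includes the whole value of the edges from $Z$ to $U\setminus L$.

The remaining value is at least $1$ and lies on edges between different children of $L$. The first pass has not touched it, since that pass changes only red links that have a settled tail or leave a weak region. By (∗), the heads of these edges are settled when $Z$ is reached. If the second pass has already rerouted some of this value, it did so for an ancestor of $Z$. That value now goes from the same tail to a settled gate. ∎

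**Proof of Theorem 3.4.** *Cost.* A set $S$ counted in $D_Z$, for a region $Z$ of $L$, lies in a child of $L$ in the core of $Z$. This child misses $B$: either $L$ is paired with $B$, or $L$ itself misses $B$.

The set $S$ is not counted for another region of $L$, because cores are disjoint. Every $L'\in\mathcal L$ with $S\subsetneq L'\subsetneq L$ is paired with $P_Z$, so $S$ lies in no region of $L'$. Hence each set is counted at most once. Since $\ell(S)\in S^\circ$ for all $S\in\mathcal L_0$, we obtain
$$\sum_ZD_Z\le p(U\setminus V[B]).$$

By (1), rerouting raises the cost $2\,\mathrm{LP}(U)$ by at most $4\sum_ZD_Z$. The resulting circulation sends one unit through every gate. By integrality of minimum-cost circulations, the integral circulation costs no more. Its walks form an Eulerian multigraph in $H$, on which $\hat c$ and $c$ agree.

*Connectivity.* Call a vertex reached if it lies in the component of $B$ after these walks are added. Every link into a gate ends with the corresponding leader; in the mirror image, every link out of the gate starts with it. So all leaders are present.

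We show by induction on $|L|$ that if the walk paired with $L$ is reached, then so is all of $L$. The children in $A$ are reached, by induction or because they are singletons on that walk. Now take the regions of $L$ in the order in which they were settled.

- All links into a gate of the first pass start at previously settled nodes.
- All links out of a gate of the second pass end at previously settled nodes.

These links are never changed afterwards, and the integral circulation uses one of them. Hence $P_Z$ is reached. By induction, so is the core of $Z$. For $L=U$ this shows that the multigraph is connected and spanning, and shortcutting gives the tour.

*Runtime.* There are polynomially many regions. For each of them, splitting and pairing increase the number of links that can still be replaced by at most a constant. So the total number of links is polynomial. ∎

**Proof of Lemma 4.1.** Write an optimal tour of $R$ as $\overline P$, where $P$ starts at $r$. While $P$ has a subpath $Q$ with at least two vertices and $d(Q)\ge K\operatorname{diam}(Q)$, record a minimal such subpath and replace it in $P$ by its top vertex. Finally record what remains as $Q_k$.

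By minimality, every proper subpath of a recorded path has length at most $K$ times its diameter. The whole path is longer by one edge, so its length is at most $K+1$ times its diameter. Thus all recorded paths are $K$-taut.

A replacement removes prize $g(Q)$ from $P$ and never removes $r$. Hence the gains add up to $g(R)$.

A replacement decreases $d(\overline P)$ by at least $d(Q)-2\operatorname{diam}(Q)\ge(K-2)\operatorname{diam}(Q)$. Initially $d(\overline P)\le\beta c^*(R)$, which gives the bound on $\Delta$.

Likewise, a replacement decreases $c(\overline P)$ by at least $c(Q)-2\operatorname{diam}(Q)\ge c(\overline Q)-3\operatorname{diam}(Q)$. Summing gives the cost bound. ∎

**Proof of Lemma 4.2.** We refine the partition $\{U\}$ in rounds. Consider a part $S$ in which $Q$ has at most $s$ strands, of total length $\mu>0$. Call a strand long if its length is at least $\mu/(2s)$. The long strands have total length at least $\mu/2$.

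Take a long strand of length $\mu_j$, and choose vertices $a,b$ on it whose distance $D$ is its diameter. Tautness gives
$$D\ge\frac{\mu_j}{2K}\ge\frac{\mu}{4sK}.$$
For $t\in[0,D)$, let $N(t)$ count the edges of all strands in $S$ that have exactly one end in the ball of radius $t$ around $a$. The triangle inequality gives $\int N(t)\,dt\le\mu$. So the radii with $N(t)\le8sK$ have measure at least $D/2$. Call their balls good.

Each good ball separates $a$ from $b$ and therefore cuts an edge of the chosen strand. Hence the edges of this strand that are cut by good balls have total length at least $D/2\ge\mu_j/(4K)$.

Split $S$ by the good balls of the first long strand, in order of increasing radius. Then split each resulting set by the good balls of the second long strand, and so on. Every set that arises is the intersection of $S$ with at most $2s$ good balls or their complements. Each of its strands begins at the start of a strand of $S$, or after an edge cut by one of these balls. So it has at most $s+16Ks^2\le17Ks^2$ strands. The total strand length in the new parts is at most $(1-\frac1{8K})\mu$.

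Apply this to all parts for $\lceil8K\ln(2/\gamma)\rceil$ rounds. We obtain a binary tree of sets whose parameters $h$ and $q$ depend only on $K$ and $\gamma$. The strands in its leaves have total length at most $\gamma d(Q)/2$.

Replace each leaf strand $P$ by its top vertex. The sequence of leaves visited by the path is unchanged, and so is the number of strands in every set of the tree. By Lemma 3.1, the prize lost on $P$ is $g(P)\le c(\overline P)\le2d(P)$. The top vertex of $Q$ is retained, so the gain falls by at most $\gamma d(Q)$. ∎

**Proof of Lemma 4.3.** *Existence.* Apply Lemma 4.1 with $K=2+(3+2\lambda)\beta/\eta$. Put $\Delta_i=\operatorname{diam}(Q_i)$ for $i<k$, and $\Delta_k=0$. Then
$$\sum_i\big(c(\overline{Q_i})+2\lambda\Delta_i\big)\le(1+\eta)c^*(U),\qquad\sum_id(Q_i)\le2\beta c^*(U).$$
Lemma 4.2 with $\gamma=\eta/(2\beta)$ gives decomposable paths $Q_i'$ of total gain at least $g(R)-\eta c^*(U)$. Their cycles cost no more than before, and $Q'_k$ still starts at $r$. If $g(R)>\eta c^*(U)$, then for some $i$ the gain $g(Q_i')$ is positive and the quotient
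$$\frac{c(\overline{Q_i'})+2\lambda\Delta_i}{g(Q_i')}$$
is at most the claimed bound.

*Search.* Try all choices for the top vertex $v$ of $Q_i'$, for $\Delta_i$, and for whether $i=k$. If $i<k$, allow only vertices of $R$ that are within distance $\Delta_i$ of $v$ and are not ranked above $v$. If $i=k$, take $v=r$, allow all of $R$, and require the path to start at $r$.

Among the allowed decomposable paths $P$ with $p(V[P])>p(v)$, minimize
$$\frac{c(\overline P)+2\lambda\Delta_i}{p(V[P])-p(v)}.$$
The numerator is at least the price of $\overline P$, and the denominator is at most its gain. So the best cycle found satisfies the claim. By binary search on this rational quotient, it suffices to minimize $c(P)-\theta\,p(V[P])$ for a given $\theta$ and given endpoints.

*Dynamic program.* A state consists of a set $S\in\mathcal F_h$ and at most $q$ ordered endpoint pairs. It stores a best system of vertex-disjoint paths with these endpoints, on allowed vertices of $S$, among those obtainable in one of two ways:

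- All paths are single vertices.
- The set $S$ is partitioned into two smaller members of $\mathcal F_h$, and the paths stored for one state of each are concatenated by edges between the two parts.

The objective is additive, and the possible concatenations depend only on the endpoints. So the states for $U$ with one pair optimize over the decomposable paths. There are at most $|U|^2$ balls, so $|\mathcal F_h|$ is polynomial for constant $h$. As $q$ is constant, there are polynomially many states and transitions. ∎

**Proof of Theorem 4.4.** A bought cycle that avoids $r$ satisfies $4\Lambda\operatorname{diam}(C)\le4g(C)$.

For the cost, write $c^*=c^*(U)$ and $M=(1+\eta)c^*$. Define the non-increasing function
$$\phi(t)=\begin{cases}\min\{4,\ M/(t-\eta c^*)\}&\text{if }t>\eta c^*,\\ 4&\text{otherwise.}\end{cases}$$
A purchase that lowers $g(R)$ from $t$ to $t'$ costs at most $\phi(t)(t-t')\le\int_{t'}^t\phi$. At termination $\phi(g(R))=4$, since otherwise Lemma 4.3 would supply another cycle to buy. Initially $g(R)\le\mathrm{LP}(U)\le c^*$. Therefore
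$$\sum_Cc(C)+4g(R)\le\int_0^{c^*}\phi\le4\eta c^*+\int_0^M\min\{4,M/t\}\,dt=4\eta c^*+(1+\ln4)M.$$
The claim follows from $5+\ln4<7$. ∎

**Proof of Lemma 5.1.** We repeatedly replace $A$ by a proper subset with positive weight $\omega$. We track
$$b=1+\partial(A),\qquad\psi=\frac{m(A)}{\omega(A)}.$$
Let $F(b)=\ln\ln(16b/\eta^2)$. Neither $\psi$ nor $F(b)+24\psi/\eta$ will ever increase.

Initially $b\le1+1/\eta$ and $\psi<1/\eta$. So we always have $b\le b^*$, where $F(b^*)=F(1+1/\eta)+24/\eta^2$. Choose $\Lambda=\lceil8b^*/\eta\rceil$.

Write $D=\operatorname{diam}(A)$. If $bD\le\frac\eta2\omega(A)$, we stop. Otherwise
$$D>\frac{\eta\,\omega(A)}{2b}. \tag{3}$$
Let $a$ be an endpoint of a diameter of $A$. Each level $t\in[0,D)$ divides $A$ into two non-empty sets, according to whether $d(a,v)\le t$. Let $N(t)$ be the $y$-weight between these sets. Then $\int N(t)\,dt\le m(A)$. We discard two kinds of levels.

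- Levels that divide a member $C\subseteq A$ of the family. By (3) and $b\le b^*$, they have measure at most $\omega(A)/\Lambda\le D/4$.
- Levels with $N(t)>8b/\eta^2$. By (3) and $\psi<1/\eta$, they have measure at most $\eta^2m(A)/(8b)\le D/4$.

The remaining levels have measure at least $D/2$.

*Case 1: some remaining level has $N(t)\le1$.* It divides $A$ into sets $A_1,A_2$ with $\partial(A_1)+\partial(A_2)\le\partial(A)+2$. Both boundaries are at least $2$, so neither exceeds $\partial(A)$. The weights $\omega(A_1)$ and $\omega(A_2)$ add up to $\omega(A)$. Hence one side has positive weight and no larger $\psi$. We continue with that side.

*Case 2: all remaining levels have $N(t)>1$.* Group them by the intervals $(h,2h]$ containing $N(t)$, where $h=1,2,4,\dots$. There are at most $k=\log_2(16b/\eta^2)$ groups, so one has measure at least $D/(2k)$. Cut $A$ at all levels of this group.

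Each resulting part is bounded by at most two of these levels, so its boundary is at most $\partial(A)+4h$. The pairs that have been cut contribute at least $hD/(2k)$ to $m(A)$. No member of the family has been cut. By averaging and (3), some part has positive weight and a value of $\psi$ that is smaller by at least
$$\frac{hD}{2k\,\omega(A)}\ge\frac{h\eta}{4kb}.$$
We continue with that part. By concavity, $F$ increases by at most
$$4hF'(b)=\frac{4h}{kb\ln2}\le\frac{24}{\eta}\cdot\frac{h\eta}{4kb}.$$

Both invariants are preserved in each case. There are at most $|V'|$ steps, and each considers at most $|V'|$ distinct divisions by levels. ∎

**Proof of Theorem 5.2.** Compute the prizes for $U$ and run the greedy algorithm with the constant $\Lambda$ of Lemma 5.1. Let $\mathcal C$ be the bought cycles that avoid $r$, with weights $\omega_C=g(C)$.

*Sets returned by Lemma 5.1 are detachable.* Let $A'$ be such a set. It contains a cycle of positive gain, so $|A'|\ge2$. The bought cycles inside $A'$ delete disjoint sets of vertices from $R$, and none of them deletes the top vertex of $A'$. Hence $\omega(A')\le g(A')$.

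Put $E=(1+\partial(A'))\operatorname{diam}(A')$. Lemma 3.1 and (2) give
$$E\le\tfrac\eta2\,g(A')\le\tfrac\eta2\big(m(A')+E\big),$$
so $E\le\eta\,m(A')$.

*Two easy cases.* If $\omega(U)\le\eta\,m(U)$, drop all of $\mathcal C$, and let $B$ consist of $r$ and the bought cycles through $r$. If $\omega(U)>\eta\,m(U)$ and $U$ is not detachable, then $U=V'$ and $\partial(U)=0$. Lemma 5.1 returns a detachable subset, which is necessarily proper.

*The remaining case.* Now $U$ is detachable and $\mathcal C\ne\emptyset$. Call the connected components of the union of $\mathcal C$ *clusters*, and fix one cluster $Y_0$. A set $A\subseteq U\setminus Y_0$ is *thin* if it divides no cluster and has $\partial(A)\le1/\eta$. Minimum cut computations find, for each cluster, a thin set containing it if there is one.

For thin sets $A_1,A_2$ we have
$$\partial(A_1\setminus A_2)+\partial(A_2\setminus A_1)\le\partial(A_1)+\partial(A_2).$$
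So one of two overlapping thin sets can be replaced by its difference with the other. This keeps it thin, preserves the union, and reduces the total size. We may therefore take the thin sets to be disjoint.

Suppose that the clusters inside them have weight greater than $\eta\,m(U)$. Then one thin set $A$ has $\omega(A)>\eta\,m(A)$. Lemma 5.1 returns a detachable set, which is a proper subset of $U$ because it avoids $Y_0$.

Otherwise drop these clusters. Redirect all $y$-weight leaving $U$ to a vertex of $Y_0$, and contract every cluster, dropped or not, for the purpose of measuring cuts. Every cut that separates a kept cluster from $Y_0$ now has weight greater than $1/\eta$. Fact 2.2, applied to $\eta y$, gives a tree connecting the kept clusters of length at most
$$2\eta\big(m(U)+\partial(U)\operatorname{diam}(U)\big)\le4\eta\,m(U).$$
If this tree passes through a dropped cluster, we restore that cluster.

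Add an edge from $r$ to $Y_0$, of length at most $\operatorname{diam}(U)\le\eta\,m(U)$. Let $B$ consist of the bought cycles through $r$, the kept and restored clusters, and both directions of all added edges. Then $B$ is connected and Eulerian.

*Cost.* Whenever we have constructed $B$, it costs at most $10\eta\,m(U)$ more than all bought cycles together. A vertex missed by $B$ either lies in the final set $R\setminus\{r\}$ or was deleted from $R$ by a dropped cycle. So the missed prize is at most $g(R)+\eta\,m(U)$. Theorems 3.4 and 4.4 give a tour of cost at most
$$(1+\ln4+7\eta)\,c^*(U)+2\,\mathrm{LP}(U)+14\eta\,m(U),$$
and $\mathrm{LP}(U)\le c^*(U)$ completes the proof. ∎

**Proof of Lemma 6.1.** Let $m_j$ and $\partial_j$ be the values of $m(U_j)$ and $\partial(U_j)$ when $U_j$ is recorded. For $j<k$, the set $U_j$ is detachable. So step 4 decreases the total length of the weighting by at least
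$$m_j-\partial_j\operatorname{diam}(U_j)\ge(1-\eta)m_j.$$
Since $\eta\le\frac12$, this gives $\sum_{j\le k}m_j\le2d(y)$. Consequently,
$$\kappa(y)=\sum_{j<k}\partial_j\operatorname{diam}(U_j)\le2\eta\,d(y).$$

Apply the moves of step 4 to $\tau$ as well. Before $U_j$ is recorded, this gives a closed walk $\tau_j$ through the current set $V'$. For $j<k$, let $c_j$ be the cost of its edges inside $U_j$, and let $n_j$ count its edges with exactly one end in $U_j$. Joining the strands in $U_j$, and then moving the ends, gives
$$c^*(U_j)\le c_j+n_j\operatorname{diam}(U_j),\qquad c(\tau_{j+1})\le c(\tau_j)-c_j+n_j\operatorname{diam}(U_j).$$
Also $c^*(U_k)\le c(\tau_k)$. Summing, we obtain
$$\sum_jc^*(U_j)\le c^*(V)+2\kappa(\tau).$$
Adding the bounds of Theorem 5.2 over all recorded sets proves the claim. ∎
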